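# Exploitability Minimization in Monotone Pseudo-Games under Gaussian Perturbations of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploitability can be minimized efficiently in monotone pseudo-games, but monotonicity is fragile. If a random general-sum bilinear game of strength $\sigma$ is added to the payoffs, monotone methods guarantee only exploitability of order $\sigma$. We show that this floor is not intrinsic. Let an adversary choose any monotone pseudo-game with many small players and any jointly convex constraints, and let nature add independent Gaussian pairwise payoffs of any strength $\sigma$. For every fixed $\varepsilon>0$, we find a strategy profile of exploitability at most $\varepsilon\sigma$ in polynomial time, with high probability. The algorithm accesses the random payoffs through only $O(\varepsilon^{-1}\log(2/\varepsilon))$ matrix-vector products. The adversary's game may be nonlinear and need not have a potential, a product structure, or any symmetry. Our main tool is a discrete mean curvature flow for graphs of monotone operators, whose error bound is independent of the dimension.

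## 1 Introduction

Computing a Nash equilibrium is PPAD-hard [1], so efficient algorithms must rely on structure. One widely used structure is **monotonicity**, which covers convex-concave zero-sum games and games with a concave potential. It remains useful in **pseudo-games**, where the players share constraints. There one seeks a **generalized Nash equilibrium (GNE)**, usually by computing its refinement, the **variational equilibrium (VE)**.

Goktas and Greenwald [2] compute VEs by minimizing **exploitability**, the total gain available from unilateral deviations. They obtain an $O(1/\varepsilon)$ rate when cumulative regret is convex-concave, and convergence to stationary points in general. Their main experiments concern two families with joint constraints: monotone pseudo-games and general-sum bilinear ones. On the second family, their algorithms found equilibria after about ten random restarts, although their theory does not promise this.

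We ask about the sum of the two families. *If an arbitrary monotone pseudo-game is perturbed by a random bilinear game, can exploitability be driven far below the size of the perturbation?*

Ignoring a perturbation of strength $\sigma$ gives exploitability $O(\sigma)$. So does regularizing until monotonicity is restored. Mean-field methods for random problems do not directly apply, because the adversary's payoffs and constraints can couple all the players arbitrarily.

We answer the question affirmatively. Suppose that the joint action has dimension $N$ and that each player controls at most $m$ coordinates. Our algorithm (CFD; Algorithm 1) reaches exploitability
$$\sigma\big(\varepsilon+4\sqrt{m/N}\big)$$
with high probability, in polynomial time for fixed $\varepsilon$ (Theorem 1). It multiplies by the random matrix and its transpose $O(\varepsilon^{-1}\log(2/\varepsilon))$ times. These are the same products that appear in the gradient of cumulative regret. *To our knowledge, this is the first guarantee below the scale of the perturbation that holds for every monotone base game and every jointly convex constraint set.*

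The proof rests on three ideas.

1. The base game's equilibrium response to an external field traces out a monotone graph. We build a martingale that ends on this graph and whose steps are nearly orthogonal projections of Gaussian noise.
2. A matrix potential function shows that the number of steps needed is independent of $N$.
3. For a suitable choice of scales, the noise can be supplied by the random matrix itself. The final external field is then nearly the one that the perturbation exerts.

**Related Work.** First-order methods solve monotone variational inequalities [3] and classes of monotone pseudo-games [4]. For unrestricted bimatrix games, random perturbation does not remove PPAD-hardness [1, 5], although fully random bimatrix games are easy [6]. Statistical-physics analyses predict that learning often fails to converge in large random games [7, 8].

The closest algorithms are the incremental methods for spin glasses of Subag [9] and Montanari [10]. They were extended to random equations on the sphere by Montanari and Subag [11], and to projections of Gaussian data by Montanari and Zhou [12]. From this line we take the idea of driving a controlled martingale with fresh products of a random matrix. Those analyses use rotation invariance or coordinatewise structure to reduce to a low-dimensional problem, whereas our problem remains $N$-dimensional.

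The representation of mean curvature flow by martingales with projection-valued diffusion is due to Soner and Touzi [13]. That the smooth flow preserves length-decreasing graphs is known from Tsui and Wang [14]. The correspondence between monotone and nonexpansive maps is Minty's [15]. Our contributions are the discrete flow, its dimension-free analysis, and its use for equilibrium computation.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|A\|_{\rm op}$ for the operator norm, and $\|A\|=(\operatorname{tr}(A^\top A)/N)^{1/2}$. A **noise** is a vector in $\mathbb R^N$ or $\mathbb R^{2N}$ with independent $\mathcal N(0,1/N)$ entries. Thus $\mathbb E|AW|^2=\|A\|^2$ for a noise $W$. The prefix $\Delta$ denotes the difference between two copies of a quantity. Constants $C$ depend only on $\varepsilon$. The symbols $o_P(1)$ and $O_P(1)$ refer to $N\to\infty$ with $\varepsilon$ fixed, and are uniform over all other data.

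Player $i\in[n]$ chooses $a_i\in\mathbb R^{m_i}$, with $N=\sum_i m_i$ and $m=\max_i m_i$. The jointly feasible profiles form a nonempty compact convex set $\mathcal X$. The utilities $u_i$ are defined on a product of convex sets containing $\mathcal X$, and $u_i$ is concave and differentiable in $a_i$. The **cumulative regret** and the **exploitability** are
$$\psi(a,b)=\sum_i\big[u_i(b_i,a_{-i})-u_i(a)\big],\qquad \varphi(a)=\max_{b\in\mathcal X}\psi(a,b).$$
The VEs are the zeros of $\varphi$ in $\mathcal X$, and every $a\in\mathcal X$ is a $\varphi(a)$-GNE.

Let $F=(\nabla_{a_i}u_i)_i$. Concavity gives
$$\psi(a,b)\le\langle F(a),b-a\rangle. \tag{1}$$
The pseudo-game is **monotone** if $\langle F(a)-F(b),a-b\rangle\le0$ on $\mathcal X$. This class contains the smooth convex-concave class of [2]: convexity of $\psi(\cdot,b)$ gives $\psi(a,b)\ge\langle F(b),b-a\rangle$, which combines with (1).

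**Assumption 1.** The set $\mathcal X$ lies in the unit ball, and for some $\sigma>0$,
$$u_i(a)=u_i^0(a)+\sigma\sum_{j\ne i}\langle a_i,J_{ij}a_j\rangle .$$

1. (Worst-case base) The pseudo-game $(u^0,\mathcal X)$ is monotone, and its map $F^0$ is $\ell$-Lipschitz.
2. (Random perturbation) The blocks $J_{ij}$, $i\neq j$, have independent $\mathcal N(0,1/N)$ entries, drawn after the base is fixed. We set $J_{ii}=0$.

To interpret the scale, take $n$ players with a fixed number (at least two) of pure actions each, and divide their mixed strategies by $\sqrt n$. Then $\varphi$ is the average regret per player in the unscaled game. When $u^0=0$, the uniform profile has exploitability of order $\sigma$.

**Mathematical Preliminaries.** We use three standard Gaussian facts.

- *Poincaré inequality.* If $\theta$ is a Lipschitz map and $W$ is a noise, then $\mathbb E|\theta(W)-\mathbb E\theta(W)|^2\le\mathbb E\|\nabla\theta(W)\|^2$. In particular, a scalar $C$-Lipschitz function of a noise has variance at most $C^2/N$.
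- *Operator norm.* A $k\times k$ matrix of independent $\mathcal N(0,1/N)$ entries has operator norm at most $(2\sqrt k+t)/\sqrt N$ with probability at least $1-e^{-t^2/2}$.
- *Conditioning* [16]. Suppose that such an $N\times N$ matrix $G$ is multiplied on the right and on the left by adaptively chosen vectors, whose spans have projectors $P_e$ and $P_d$. Given the queries and answers, $(I-P_d)G(I-P_e)$ is distributed as $(I-P_d)G'(I-P_e)$ for an independent copy $G'$.

## 3 From Exploitability Minimization to Martingales on Monotone Graphs

Dividing the utilities by $\sigma$, we assume that $\sigma=1$. Given $\varepsilon\in(0,1)$, fix
$$\eta=\frac{\varepsilon}{31},\qquad K=1+\Big\lceil\frac2\eta\ln\frac6{\eta^2}\Big\rceil,\qquad \nu=\frac{\eta^2}{24K},\qquad \mu=\frac\eta3,$$
$$\gamma=\frac{2\mu\nu}3,\qquad \rho=\sqrt{1-\gamma},\qquad R=\Big\lceil\frac{16}{(\eta\nu\gamma)^2}\Big\rceil,\qquad \delta=\frac1R .$$

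For an external field $f\in\mathbb R^N$, let $a(f)\in\mathcal X$ be the unique solution of the strongly monotone variational inequality
$$\langle F^0(a)+f-\eta a,\;b-a\rangle\le0\qquad\text{for all }b\in\mathcal X. \tag{2}$$

A **$\mu$-graph** is the graph $\{(f,x):x=g(f)\}$ of a map $g:\mathbb R^N\to\mathbb R^N$, any two of whose points satisfy
$$\langle\Delta f,\Delta x\rangle\ge\mu\big(|\Delta f|^2+|\Delta x|^2\big). \tag{3}$$

**Observation 1.** *The **response graph** $x=a(f)+\eta f$ is a $\mu$-graph, and*
$$\varphi(a(f))\le2|Ja(f)-f|+2\eta .$$

*Proof.* Monotonicity and (2) give $\langle\Delta f,\Delta a\rangle\ge\eta|\Delta a|^2$. Hence $\langle\Delta f,\Delta x\rangle\ge\eta(|\Delta a|^2+|\Delta f|^2)$, which implies (3). By (1) and (2), $\psi(a,b)\le\langle Ja-f+\eta a,b-a\rangle$ at $a=a(f)$. Finally, $|a|\le1$ and $|b-a|\le2$. ∎

It therefore suffices to find a bounded point of the response graph with $Jx\approx f$. We will reach one by a random walk.

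Fix **scales** $s,t>0$ with $s/t\in[\nu,3/\nu]$, and use the coordinates
$$p=\frac{f/s+x/t}{\sqrt2},\qquad q=\frac{f/s-x/t}{\sqrt2}.$$
On a $\mu$-graph,
$$|\Delta p|^2-|\Delta q|^2=\frac{2\langle\Delta f,\Delta x\rangle}{st}\ge\gamma|\Delta p|^2. \tag{4}$$
The map $f\mapsto p$ is Lipschitz and strongly monotone, hence bijective. So the graph has the form $q=T(p)$ for a $\rho$-Lipschitz map $T$ on $\mathbb R^N$. Put $\beta=\rho/\sqrt{1+\rho^2}$. All remaining proofs are in Appendix A.

**Lemma 1 (Discrete Curvature Flow).** *Let $T$ describe a $\mu$-graph $\Gamma$, and let $W\in\mathbb R^N$ be a noise. For each $p$ there is a unique matrix $A$ with $\|A\|_{\rm op}\le\beta$ such that, with $B=(I-A^\top A)^{1/2}$,*
$$T(p+\sqrt\delta BW)=T^-(p)+\sqrt\delta AW+r(p,W),\qquad \mathbb E\,r=0,\quad \mathbb E\,rW^\top=0,$$
*for a vector $T^-(p)$. The map $T^-$ describes a $\mu$-graph $\Gamma^-$.*

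A **step** moves from $(p,T^-(p))\in\Gamma^-$ to $(p',T(p'))\in\Gamma$, where $p'=p+\sqrt\delta BW$. Its increment has mean zero. Because $B^2+A^\top A=I$, the increment is an isotropic Gaussian in an $N$-dimensional plane, plus the remainder $r$. The next lemma is our central estimate.

**Lemma 2 (Dimension-Free Remainder Bound).** *Apply Lemma 1 $R$ times at fixed scales. From any point of the resulting graph, take the $R$ steps back to $\Gamma$. Their remainders satisfy*
$$\sum_{j=1}^R\mathbb E|r_j|^2\le 4\delta/\gamma^2 .$$

## 4 Monotone Pseudo-Games with Gaussian Perturbations

A **schedule** consists of numbers $s_1,\dots,s_{K+1}\ge\nu^2$ with $\sum_k s_k^2\le4$, and numbers $\kappa_1,\dots,\kappa_K\in[\nu,3/\nu]$ with $\kappa_K=1$. We set $t_k=s_k/\kappa_k$.

Let $\Gamma_K$ be the response graph. Obtain $\Gamma_{k-1}$ from $\Gamma_k$ by applying Lemma 1 $R$ times at scales $(s_k,t_k)$. The walk starts at the point $(0,x_0)\in\Gamma_0$. Its **stage** $k$ consists of the $R$ steps from $\Gamma_{k-1}$ to $\Gamma_k$, and ends at a point $(f_k,x_k)$.

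In the coordinates $(f/s_k,x/t_k)$, the linear part of step $j$ is $\sqrt\delta\,U_jW_j$, where
$$U_j=\frac1{\sqrt2}\begin{pmatrix}B_j+A_j\\B_j-A_j\end{pmatrix},\qquad U_j^\top U_j=I .$$
We generate $W_j=U_j^\top\omega_j$ from independent noises $\omega_j\in\mathbb R^{2N}$. The linear part is then $\sqrt\delta\,\Pi_j\omega_j$, where $\Pi_j=U_jU_j^\top$ is an orthogonal projection of rank $N$.

Summing over the steps of stage $k$, define $\xi_k,\zeta_k,y_k,v_k\in\mathbb R^N$ by
$$(\xi_k,\zeta_k)=\sqrt\delta\sum_j\omega_j,\qquad \Big(\xi_k+\frac{y_k}{s_k},\ \frac{v_k}{t_k}\Big)=\sqrt\delta\sum_j\Pi_j\omega_j .$$
Set $v_0=x_0$. Without its remainders, the endpoint of the walk would be
$$\hat f=\sum_{k=1}^K(s_k\xi_k+y_k),\qquad \hat x=\sum_{k=0}^Kv_k .$$
Finally, put
$$\pi_k=\mathbb E|v_k/t_k|^2,\qquad \lambda_k=t_k\sqrt{\pi_k},\qquad \chi_k=t_k\pi_k,\qquad \lambda_0=|x_0|.$$

**Lemma 3 (Moments and Concentration).** *For every schedule and every $1\le k\le K$:*

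1. *$\pi_k\le1$, $\ \mathbb E|v_k|^2=\lambda_k^2$, $\ \mathbb E|y_k|^2=\kappa_k^2\lambda_k^2$, and $\mathbb E\langle v_k,\zeta_k\rangle=\chi_k$.*
2. *$\mathbb E|\hat f|^2\le4$, $\ \mathbb E|\hat x|^2=\sum_{j=0}^K\lambda_j^2$, and $\mathbb E|f_K-\hat f|^2+\mathbb E|x_K-\hat x|^2\le\eta^2$.*
3. *Each random variable in parts 1 and 2 is within $o_P(1)$ of its mean. Moreover, $v_k$ and $y_k$ have inner product $o_P(1)$ with any vector of norm $O_P(1)$ that is determined before the noise of stage $k$ is drawn.*

We call a schedule **balanced** if
$$s_{k+1}=\nu^2+\lambda_k\quad(0\le k\le K),\qquad \kappa_k=\nu+(1+\eta)\frac{\pi_{k+1}}{\kappa_{k+1}}\quad(1\le k<K). \tag{5}$$
These equations involve only the base game. The first matches the size of $v_k$ to the noise needed in the next stage. The second matches the size of $y_k$ to $\chi_{k+1}$, up to a factor $1+\eta$ that forces the last increment to be small.

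**Lemma 4 (Balanced Schedules).** *A balanced schedule exists. Every balanced schedule satisfies*
$$\lambda_K\le\eta,\qquad \Big(\sum_{k=1}^{K-1}(\chi_{k+1}-\kappa_k\lambda_k)^2\Big)^{1/2}\le2\eta+3\nu\sqrt K .$$

The algorithm extracts the noise of each stage from the random payoffs. Below, $e_0,e_1,\dots$ and $d_1,d_2,\dots$ are the Gram–Schmidt orthonormalizations of $v_0,v_1,\dots$ and $y_1,y_2,\dots$. If a residual vanishes, any new orthogonal unit vector is used. The projectors $P_e$ and $P_d$ are onto the spans of the $e$'s and $d$'s queried so far, and $\xi',\zeta'$ are fresh noises.

> **Algorithm 1: Curvature Flow Descent (CFD)**
>
> **Inputs:** $F^0,\mathcal X,\varepsilon$, and products with $J$ and $J^\top$
> **Output:** a profile in $\mathcal X$
>
> 1. Compute a balanced schedule, set $v_0=x_0$, and draw a noise $\zeta_1$.
> 2. Let $G$ be $J$ with its diagonal blocks filled by fresh $\mathcal N(0,1/N)$ entries.
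> 3. **For** $k=1,\dots,K$:
>    - Set $\xi_k=(I-P_d)Ge_{k-1}+P_d\xi'$.
>    - If $k\ge2$, set $\zeta_k=(I-P_e)G^\top d_{k-1}+P_e\zeta'$.
>    - Sample $\omega_1,\dots,\omega_R$ from the law of independent noises conditioned on $\sqrt\delta\sum_j\omega_j=(\xi_k,\zeta_k)$.
>    - Run stage $k$ with these noises, obtaining $v_k$ and $y_k$.
> 4. **Return** $a(f_K)$.

**Lemma 5 (Self-Consistency).** *The vectors $\omega_j$ generated by CFD are independent noises, and $|G\hat x-\hat f|\le5\eta+o_P(1)$.*

We measure running time in real arithmetic operations, Gaussian samples, evaluations of $F^0$, and projections onto $\mathcal X$.

**Theorem 1 (Convergence of CFD).** *Fix $\varepsilon\in(0,1)$ and suppose that Assumption 1 holds. CFD uses $O(\varepsilon^{-1}\log(2/\varepsilon))$ products with $J$ and $J^\top$. With probability $1-o(1)$ as $N\to\infty$, uniformly over the base pseudo-game and $\sigma$, it returns $a\in\mathcal X$ with*
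$$\varphi(a)\le\sigma\big(\varepsilon+4\sqrt{m/N}\big).$$
*It can be implemented with the same guarantee in time $(1+\ell/\sigma)^2N^{\operatorname{poly}(1/\varepsilon)}$.*

For players of equal dimension, the second term is $4/\sqrt n$. So $16/\varepsilon^2$ players suffice for exploitability $2\varepsilon\sigma$, however large their action spaces are. Since the base is arbitrary, it can also absorb a competitive correlation in the random payoffs.

**Corollary 1.** *Fix $\tau\in[0,1)$. Suppose that the transposed pairs of entries outside the diagonal blocks of $J$ are independent Gaussian pairs with variance $1/N$ and correlation $-\tau$. If $J$ is given explicitly, the exploitability and running-time bounds of Theorem 1 still hold.*

**Remark.** Some assumption on the base is needed. The set $\mathcal X$ may lie in a subspace of dimension $o(N)$, on which the perturbation has a negligible effect. An unrestricted base would therefore include worst-case games.

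## 5 Conclusion

Monotone pseudo-games with many small players remain approximately solvable under Gaussian bilinear perturbations of any size. The number of products with the random matrix matches, up to a logarithm, the iteration count that Goktas and Greenwald obtain for convex-concave cumulative regret.

The result has three limits. The exponent of the running time grows with $1/\varepsilon$, so CFD is not practical as it stands. The bound gives no useful guarantee for two large players, so it does not explain the two-player experiments of [2]. It also does not cover positively correlated payoffs. We leave all three open.

## Appendix A: Omitted Proofs

### Proof of Lemma 1

*Existence and uniqueness.* For $B\succ0$, define
$$\Lambda(B)=\frac N{\sqrt\delta}\,\mathbb E\big[T(p+\sqrt\delta BW)W^\top\big]=\mathbb E\big[\nabla T(p+\sqrt\delta BW)\big]B .$$
The second equality is Gaussian integration by parts. The vector $\sqrt\delta\Lambda(B)W$ is the $L^2$ projection of $T(p+\sqrt\delta BW)$ onto linear functions of $W$. Hence $\|\Delta\Lambda\|\le\rho\|\Delta B\|$, and our task is to solve $A=\Lambda(B(A))$.

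On the ball $\|A\|_{\rm op}\le\beta$ we have $B\succeq\sqrt{1-\beta^2}\,I$. Take the Frobenius inner product of $B-B'$ with the identity $B(B-B')+(B-B')B'=B^2-B'^2$. This gives
$$\|\Delta B\|\le\frac{\|\Delta(A^\top A)\|}{2\sqrt{1-\beta^2}}\le\frac{\beta}{\sqrt{1-\beta^2}}\|\Delta A\|=\rho\|\Delta A\|. \tag{6}$$
Let $\mathcal P$ truncate singular values at $\beta$. It is the Frobenius projection onto the ball, so $A\mapsto\mathcal P\Lambda(B(A))$ is a $\rho^2$-contraction and has a unique fixed point.

The truncation is inactive at this fixed point. Otherwise $\Lambda$ has a unit right singular vector $h$ with $|\Lambda h|>\beta$. Then $A^\top Ah=\beta^2h$, so
$$|\Lambda h|\le\rho|Bh|=\rho\sqrt{1-\beta^2}=\beta,$$
a contradiction.

*Preservation of (3).* Take steps from two points using the same $W$, and mark the endpoints with primes. Put
$$V=\mathbb E|\Delta q'-\Delta q|^2=\delta\|\Delta A\|^2+\mathbb E|\Delta r|^2 .$$
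By (6),
$$\mathbb E|\Delta p'-\Delta p|^2=\delta\|\Delta B\|^2\le\rho^2V. \tag{7}$$
Both increments have mean zero, so
$$|\Delta p|^2-|\Delta q|^2\ \ge\ \mathbb E\big[|\Delta p'|^2-|\Delta q'|^2\big]+\gamma V. \tag{8}$$
In the original coordinates, (8) and Jensen's inequality give
$$\langle\Delta f,\Delta x\rangle\ge\mathbb E\langle\Delta f',\Delta x'\rangle\ge\mu\,\mathbb E\big[|\Delta f'|^2+|\Delta x'|^2\big]\ge\mu\big(|\Delta f|^2+|\Delta x|^2\big).$$
By (4), $T^-$ is $\rho$-Lipschitz. Thus $p\mapsto p+T^-(p)=\sqrt2f/s$ is bijective, and $\Gamma^-$ is a $\mu$-graph. ∎

Inequality (8) also yields
$$\delta\|\Delta A\|^2+\mathbb E|\Delta r|^2\le|\Delta p|^2/\gamma. \tag{9}$$
So $A$, $B$ and $\Pi$ are $C$-Lipschitz in the starting point, in the norm $\|\cdot\|$. The remainder and the endpoint are $C$-Lipschitz in the starting point, in $L^2(W)$.

### Proof of Lemma 2

Consider a step from a point $p$ at which $T^-$ and $B$ are differentiable. By Rademacher's theorem, almost every $p$ qualifies. Since $B$ is invertible, $T$ is almost surely differentiable at $p'$. Write
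$$H=\nabla T(p'),\qquad H_-=\nabla T^-(p),\qquad D=I-H^\top H,\qquad D_-=I-H_-^\top H_- .$$
Both $D$ and $D_-$ lie between $\gamma I$ and $I$.

Fix a direction $h$ and let $h'=h+\sqrt\delta(\partial_hB)W$, so that $\mathbb Eh'=h$. Put $V_h=\mathbb E|Hh'-H_-h|^2$. In (7) and (8), let the second starting point approach $p$ along $h$. The difference quotients are bounded by a multiple of $1+|W|$, so dominated convergence gives
$$\mathbb E|h'-h|^2\le\rho^2V_h,\qquad h^\top D_-h\ge\mathbb E[h'^\top Dh']+\gamma V_h .$$

The first inequality and the triangle inequality in $L^2$ give
$$\mathbb E|(H-H_-)h|^2\le(1+\rho^2)^2V_h\le4V_h .$$
For the second, let $M=(\mathbb ED^{-1})^{-1}$. Taking expectations in
$$h'^\top Dh'\ge2\langle h',Mh\rangle-(Mh)^\top D^{-1}(Mh)$$
shows that $\mathbb E[h'^\top Dh']\ge h^\top Mh$. Since $h$ is arbitrary,
$$D_--M\succeq\frac\gamma4\,\mathbb E\big[(H-H_-)^\top(H-H_-)\big].$$

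The trace of the inverse is convex on positive definite matrices, and $D_-^{-2}\succeq I$. Therefore
$$\frac{\mathbb E\operatorname{tr}D^{-1}-\operatorname{tr}D_-^{-1}}N\ \ge\ \frac{\operatorname{tr}\big[D_-^{-2}(D_--M)\big]}N\ \ge\ \frac\gamma4\,\mathbb E\|H-H_-\|^2. \tag{10}$$

The remainder $r$ is the error of the best affine approximation to $T(p+\sqrt\delta BW)$. Applying the Poincaré inequality to $T(p+\sqrt\delta BW)-\sqrt\delta H_-BW$ gives
$$\mathbb E|r|^2\le\delta\,\mathbb E\|H-H_-\|^2. \tag{11}$$

After the first step, the position $p$ has a density, so (10) and (11) apply almost surely to steps $2,\dots,R$. The potential $\operatorname{tr}(D^{-1})/N$ lies in $[1,1/\gamma]$, and its expected increments telescope. For the first step, the Poincaré inequality gives $\mathbb E|r_1|^2\le\delta$ directly. Hence
$$\sum_j\mathbb E|r_j|^2\le\delta+\frac{4\delta}\gamma\Big(\frac1\gamma-1\Big)\le\frac{4\delta}{\gamma^2}.\qquad∎$$

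### Proof of Lemma 3

*Part 1.* Use subscripts $f$ and $x$ for the two halves of $\mathbb R^{2N}$. For an orthogonal projection $\Pi$ of rank $N$, let $\pi=\operatorname{tr}(\Pi_{xx})/N\in[0,1]$. Since $\Pi^2=\Pi$ and $\operatorname{tr}\Pi=N$,
$$\mathbb E|(\Pi\omega)_x|^2=\mathbb E\langle(\Pi\omega)_x,\omega_x\rangle=\mathbb E|(\Pi\omega-\omega)_f|^2=\pi,\qquad \mathbb E|(\Pi\omega)_f|^2=1-\pi .$$
Apply these identities conditionally at each step, and sum using the orthogonality of martingale differences. For $y_k$, note that $s_k^2\pi_k=\kappa_k^2\lambda_k^2$.

*Part 2.* The same computation gives the formula for $\hat x$, and $\mathbb E|\hat f|^2=\sum_ks_k^2(1-\pi_k)\le4$. A remainder $r$ in stage $k$ contributes $(s_kr,-t_kr)/\sqrt2$ to $(f,x)$. By Lemma 2 and $t_k\le s_k/\nu$, the total mean squared error is at most
$$\sum_k\frac{s_k^2+t_k^2}2\cdot\frac{4\delta}{\gamma^2}\le\frac{16\delta}{\nu^2\gamma^2}\le\eta^2 .$$

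*Part 3.* Let $z_j$ be the state after $j\le KR$ steps. We first show that every scalar $C$-Lipschitz function $\theta$ has $\operatorname{Var}\theta(z_j)=O(1/N)$. Given $z_{j-1}$, the variance is $O(1/N)$ by the Poincaré inequality. The conditional mean is a Lipschitz function of $z_{j-1}$ by (7) and (9). The claim follows by induction on $j$.

Now consider increments $\Psi_j(z_{j-1},\omega_j)$ with three properties:

- they have mean zero in $\omega_j$;
- they are $C$-Lipschitz in $\omega_j$;
- the function $z\mapsto(\mathbb E|\Psi_j(z,\omega)|^2)^{1/2}$ is bounded by $C$ and is $C$-Lipschitz.

By the Poincaré inequality, $\langle\Psi_j,w\rangle=o_P(1)$ for every previously determined $w$ of norm $O_P(1)$. A nonnegative variable with variance $O(1/N)$ is within $o_P(1)$ of its root mean square. Applying this first to $\omega_j$ and then to $z_{j-1}$ gives $|\Psi_j|=(\mathbb E|\Psi_j|^2)^{1/2}+o_P(1)$. Consequently $|\sum_j\Psi_j|^2$ is within $o_P(1)$ of its mean.

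By (9), the three properties hold for the remainders, and for either half of $\omega_j$, $\Pi_j\omega_j$ and $(\Pi_j-I)\omega_j$. This covers all the squared norms in the lemma. The inner product $\langle v_k,\zeta_k\rangle$ follows by polarization. ∎

### Proof of Lemma 4

*Continuity.* We show that $x_0$ and the $\pi_k$ are $C$-Lipschitz in the schedule. For a map $\theta$ on $\mathbb R^N$, put $[\theta]=\sup_p|\theta(p)|/(1+|p|)$, using $\|\cdot\|$ for matrix values.

Every graph is built from the response graph by boundedly many operations of two kinds.

- Passing between $g$ and $T$ solves $f/s+g(f)/t=\sqrt2p$ or $p+T(p)=\sqrt2f/s$. Each left side is strongly monotone and Lipschitz, with constants depending only on $\varepsilon$.
- Passing from $T$ to $(A,T^-)$ solves a $\rho^2$-contraction and takes a mean.

In both cases, perturbing the equation moves its solution by at most $C$ times the residual at the old solution. Also $|a(0)|\le1$ and $\mathbb E|p+\sqrt\delta BW|^2\le|p|^2+1$.

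By induction over the operations, all the maps $g,T,A$ satisfy $[\,\cdot\,]\le C$. A second induction shows that changing the schedule by $h$ changes each of them by at most $Ch$ in $[\,\cdot\,]$. If the two walks use the same noises $W_j$, then by (9) their states and their matrices $\Pi_j$ differ by at most $Ch$ in $L^2$. This proves the claim.

*Existence.* The schedules form a compact convex set, and the right sides of (5) are continuous on it. They define another schedule. Indeed, the new $\kappa_k$ lies in $[\nu,\nu+2/\nu]\subseteq[\nu,3/\nu]$. By Lemma 3 and $|x_K|\le1+\eta|f_K|$, the new vector $s$ has norm at most
$$\nu^2\sqrt{K+1}+(\mathbb E|\hat x|^2)^{1/2}\le\nu^2\sqrt{K+1}+\eta+1+\eta(2+\eta)\le2 .$$
Brouwer's theorem gives a balanced schedule.

*The two bounds.* Multiplying the second equation of (5) by $s_{k+1}$ gives
$$\kappa_ks_{k+1}=\nu s_{k+1}+(1+\eta)\chi_{k+1}. \tag{12}$$
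Hence
$$\kappa_k\lambda_k-\chi_{k+1}=\eta\chi_{k+1}+(\nu s_{k+1}-\kappa_k\nu^2).$$
The term in parentheses has absolute value at most $3\nu$. Since $\chi_k\le\lambda_k\le s_{k+1}$, the second bound of the lemma follows.

For the first bound, let $c_k=\kappa_ks_{k+1}^2$. By (12) and $\lambda_{k+1}=s_{k+2}-\nu^2$,
$$\frac{c_k}{1+\eta}\ \ge\ \chi_{k+1}s_{k+1}=\kappa_{k+1}\lambda_{k+1}^2\ \ge\ c_{k+1}-12\nu .$$
Since $\kappa_1\lambda_1=s_1\sqrt{\pi_1}\le s_1$, we also have $c_1\le(s_1+3\nu)s_2\le3$. Therefore
$$\lambda_K^2\le c_K\le3(1+\eta)^{1-K}+12K\nu\le\eta^2.\qquad∎$$

### Proof of Lemma 5

The matrix $G$ has independent $\mathcal N(0,1/N)$ entries, and the algorithm uses its diagonal blocks only through products with $G$ and $G^\top$. By Gaussian conditioning, each $\xi_k$ and each $\zeta_k$ is a noise independent of the preceding history. The $\omega_j$ are therefore independent noises, and Lemma 3 applies.

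For the analysis, define $e_K$, $d_K$ and $\xi_{K+1}$ by the same rules. By Lemma 3, $v_k$ is asymptotically orthogonal to the earlier $e_j$, and $y_k$ to the earlier $d_j$. Thus
$$v_k=\lambda_ke_k+o_P(1),\qquad y_k=\kappa_k\lambda_kd_k+o_P(1).$$

When $e_k$ is queried, $P_d$ projects onto the span of $d_1,\dots,d_{k-1}$. It has bounded rank, so $P_d\xi'=o_P(1)$. For $j<k$, the vector $e_k$ is orthogonal to all right queries made before $d_j$, so $\langle G^\top d_j,e_k\rangle=\langle\zeta_{j+1},e_k\rangle$. It follows that
$$Ge_k=\xi_{k+1}+\sum_{j=1}^{k-1}\langle\zeta_{j+1},e_k\rangle d_j+o_P(1).$$

Multiply by $\lambda_k$ and use $\|G\|_{\rm op}=O_P(1)$. By Lemma 3, $\langle\zeta_{j+1},v_k\rangle$ is $o_P(1)$ for $j<k-1$ and is $\chi_k+o_P(1)$ for $j=k-1$. Hence
$$Gv_k=\lambda_k\xi_{k+1}+\chi_kd_{k-1}+o_P(1),$$
where the second term is absent for $k\le1$.

Sum over $k$, subtract $\hat f$, and use (5) and $\kappa_K=1$:
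$$G\hat x-\hat f=-\nu^2\sum_{k=1}^K\xi_k+\lambda_K(\xi_{K+1}-d_K)+\sum_{k=1}^{K-1}(\chi_{k+1}-\kappa_k\lambda_k)d_k+o_P(1).$$
The $d_k$ are orthonormal and $|\xi_k|=1+o_P(1)$. By Lemma 4, the norm is at most
$$K\nu^2+2\eta+2\eta+3\nu\sqrt K+o_P(1)\le5\eta+o_P(1).\qquad∎$$

### Proof of Theorem 1

*Exploitability.* CFD makes $2K-1$ products. Let $a=a(f_K)=x_K-\eta f_K$. Up to $o_P(1)$, Lemma 3 gives $|f_K|\le3$, $|f_K-\hat f|\le\eta$ and $|x_K-\hat x|\le\eta$. Since $\|G\|_{\rm op}\le2+o_P(1)$, Lemma 5 yields
$$|Ga-f_K|\le\|G\|_{\rm op}|a-\hat x|+|G\hat x-\hat f|+|\hat f-f_K|\le8\eta+5\eta+\eta+o_P(1).$$
A union bound over the diagonal blocks gives $\|G-J\|_{\rm op}\le2\sqrt{m/N}+o_P(1)$. By Observation 1,
$$\varphi(a)\le30\eta+4\sqrt{m/N}+o_P(1).$$
This proves the bound, because $\varepsilon=31\eta$.

*Evaluating the graphs.* We evaluate the maps recursively, to a prescribed accuracy $h$, at points of norm at most $C$.

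- The response $a(f)$ is computed by projected gradient iteration on (2), in $C(1+\ell)^2\log(1/h)$ iterations.
- A conversion between $g$ and $T$ is a strongly monotone Lipschitz equation. It takes $C\log(1/h)$ evaluations at accuracy $h/C$.
- The pair $(A,T^-(p))$ takes $C\log(1/h)$ iterations of the contraction in Lemma 1. Each expectation is replaced by an average of $\operatorname{poly}(N/h)$ samples, with $T$ evaluated to accuracy $h/\operatorname{poly}(N)$.

The entries being averaged are subexponential with parameter $\operatorname{poly}(N)$, so each average fails with probability $e^{-\Omega(N)}$. With the same failure probability, each sampled noise has norm at most $2$. All evaluation points therefore remain bounded.

The recursion has depth $O(KR)$. Accuracy $N^{-O(KR)}$ thus costs $(1+\ell)^2N^{O((KR)^2)}$ operations, and a union bound covers all failures. An error in the state or in $U_j$ grows by a factor of at most $\operatorname{poly}(N)$ per step. Hence, given the noises $\omega_j$, we can compute the whole walk to within $1/N$ at this cost.

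*Finding the schedule.* Take a $1/N$-net of the schedules, which has $N^{O(K)}$ points. At each point, estimate $x_0$ and the $\pi_k$ to within $1/N$ by simulation, without using $J$. Select the point with the smallest estimated error in (5). By the continuity proved in Lemma 4, it satisfies (5) up to $o(1)$. The bounds derived from (5) then hold up to $o(1)$.

*Effect of the numerical errors.* The computed query vectors differ from the ideal $v_k$ and $y_k$ by $o_P(1)$. The extracted noises remain exactly Gaussian, since conditioning applies to any adaptive queries. The proof of Lemma 5 is therefore unchanged.

Finally, the last projected gradient iterate lies in $\mathcal X$. By the optimality condition of the projection, it solves (2) exactly for a field $f_K+o_P(1)$. Since $a(\cdot)$ is $1/\eta$-Lipschitz, the exploitability bound is unaffected. Restoring $\sigma$ replaces $\ell$ by $\ell/\sigma$ and multiplies $\varphi$ by $\sigma$. ∎

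### Proof of Corollary 1

In distribution, $J=\sqrt{1-\tau}\,J'+\sqrt\tau\,S$. Here $J'$ is as in Assumption 1, and $S$ is an independent skew-symmetric Gaussian matrix with zero diagonal blocks and entry variance $1/N$ elsewhere. Given $J$, sample $(J',S)$ from its conditional Gaussian law, one transposed pair of entries at a time.

Add the payoffs $\sigma\sqrt\tau\langle a_i,(Sa)_i\rangle$ to the base. The new base is monotone because $S$ is skew-symmetric. It is independent of $J'$, and its Lipschitz constant is $\ell+O(\sigma)$ with high probability. Apply Theorem 1 with strength $\sigma\sqrt{1-\tau}$. ∎
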